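# A First-Moment Threshold for the Population Bühlmann–McNeil Iteration in GARCH Models with Bounded Volatility and Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bühlmann–McNeil algorithm estimates a non-parametric GARCH model by repeatedly regressing squared returns on lagged returns and previously fitted variances. Its convergence theory assumes a uniformly contracting volatility recursion. We study the population iteration for first-order models with bounded volatility, under smoothness and non-degeneracy conditions. The deciding quantity is ρ₁, the exponential growth factor of the mean absolute derivative of the recursion. If ρ₁ < 1, the iteration converges geometrically from every sufficiently accurate start, and a variant with a long enough delay converges from every start. This covers monotone recursions, however steep. If ρ₁ > 1 and a leverage condition holds, the error stays bounded away from zero, for every fixed delay and every start that does not already determine the true variance. This failure occurs in real analytic, invertible models.

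## Introduction

Non-parametric GARCH models are hard to fit because one of the regressors, the lagged conditional variance, is not observed. Bühlmann and McNeil [2002] proposed to guess it, run the regression, use the fitted values as the next guess, and repeat. They justified the method for volatility functions that are uniform contractions in the lagged variance. Deng, Shen and Chan [2026] obtained nearly minimax finite-sample rates for a neural network version, again under uniform contraction.

Diagne [2002, Chapter 2] combined the algorithm with neural networks and extreme value theory in order to compute Value-at-Risk. He proposed to rely on smoothness of the volatility function in place of contraction. This raises a question that comes before any statistical error analysis: *if every regression is carried out exactly, what property of the model makes the iteration find the volatility?*

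There are three obvious candidates:

- smoothness;
- contraction in mean square, since each step is a least squares projection;
- invertibility, meaning that the true recursion forgets its starting value.

The last is the usual requirement in parametric estimation (see Straumann and Mikosch [2006], Wintenberger [2013], Blasques, Gorgi, Koopman and Wintenberger [2018]). We show that smoothness and invertibility together are not sufficient, and that mean square contraction is not necessary for local convergence. For the bounded, non-degenerate first-order models with leverage described in Section 1, the threshold is given by the *first* moment of the derivative of the recursion.

Here is a heuristic reason, which the proofs do not use. Let ρ_q be the growth factor of the q-th moment of that derivative, and let ρ_κ = 1 with κ > 0. Suppose a fraction η of the fitted variances is grossly wrong. The next regression cannot tell which ones, so it shifts all fitted values by an amount of order η. As in Kesten [1973], the recursion inflates such a shift to a gross error with probability about η^κ. Small errors should therefore die out when κ > 1, that is, when ρ₁ < 1.

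Two other lines of work are related. Hannan and McDougall [1988] showed that Spliid's iterated linear regression for ARMA models need not converge. The recursion of Section 2 is a filter of finite order in the sense of Rudenko [1999]. We know of no earlier threshold result for the non-parametric iteration. Our use of eigenfunctions of moment Lyapunov exponents as weights follows Baxendale and Stroock [1988].

Section 1 states the results, and Section 2 rewrites the algorithm as a filter. Sections 3 and 4 treat convergence and failure. Three auxiliary proofs are postponed to Section 5. Section 6 gives examples and consequences for networks and Value-at-Risk.

## Frequently Used Notation

| Symbol | Meaning |
|---|---|
| S_t, h_t, Z_t | return, conditional variance, innovation |
| I, π | state interval and stationary law of h_t |
| E_h | expectation given h₀ = h |
| ‖·‖_q | norm of L^q |
| f[x; h, g] | (f(x,h) − f(x,g))/(h − g), equal to ∂_h f(x,h) if h = g |
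| c, C | positive constants, independent of the start and the iteration number |

## 1 Security Price Model and Main Results

### 1.1 The Model

Let I ⊂ (0,∞) be a compact interval of positive length, let f: ℝ × I → I, and consider

S_t = √h_t · Z_t,  h_{t+1} = f(S_t, h_t).  (1.1)

The Z_t are iid with mean 0, variance 1 and density φ. Each Z_t is independent of F_{t−1} = σ(S_s, h_{s+1} : s ≤ t−1). The process (S_t, h_t) is stationary and ergodic.

Given F_{t−1}, the return S_t has density p(·|h_t), where p(x|h) = h^{−1/2} φ(x/√h). For a probability measure μ on I, put

T_μ(x) = ∫ f(x,h) p(x|h) μ(dh) / ∫ p(x|h) μ(dh).

This is the forecast of the next variance when the present one has law μ and the return x is observed.

### 1.2 The Algorithm

A *start* g_{t,0} is a fixed real measurable function of (S_{t−1}, S_{t−2}, …). It is *exact* if h₀ is almost surely a function of g_{0,0}. For a *delay* d ≥ 1, define

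g_{t,k} = E( S_t² | S_{t−1}, …, S_{t−d}, g_{t−d,k−1} ),  k ≥ 1.  (1.2)

The case d = 1 is the population Bühlmann–McNeil iteration, without its final averaging step.

### 1.3 Assumptions

**(A1) Smoothness.** φ is positive and C². The derivatives ∂_x f, ∂_h f and ∂_h² f are continuous. The last two are bounded in absolute value by some L ≥ 1.

**(A2) Persistence.** f(0,·) has a positive derivative and exactly one fixed point. For every h, ∂_h f(x,h) ≠ 0 for almost all x.

**(A3) Non-degeneracy.** π is equivalent to Lebesgue measure on I. For every μ, T_μ′(x) ≠ 0 for almost all x.

The next condition is needed only for the negative result.

**(A4) Leverage.** As x → 0,

f(x,·) = f(0,·) + ℓ(x) a(·) + O(x⁴) in C¹(I),  φ(x) = φ(0)(1 − c₀x² + O(x⁴)).

Here c₀ > 0, the function a ∈ C¹(I) is positive, and ℓ(x) = α_± x² + α′x³ for ±x ≥ 0. We require α_± > 0, and either α₊ ≠ α₋ or α′ ≠ 0.

Put D_n = ∏_{j=0}^{n−1} ∂_h f(S_j, h_j) and, for q > 0,

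ρ_q = lim_{n→∞} (E|D_n|^q)^{1/n}.

The limit exists by Lemma 2.2.

### 1.4 Theorem: The First-Moment Threshold

*Assume (A1)–(A3).*

*a) Let ρ₁ < 1 and d = 1. There is δ > 0 such that E(g_{t,k} − h_t)² → 0 geometrically in k whenever E|g_{0,0} − h₀| ≤ δ.*

*b) Let ρ₁ < 1. For all sufficiently large d, the same convergence holds from every start.*

*c) Let ρ₁ > 1 and assume (A4). For every d ≥ 1 there is c_d > 0 such that every start which is not exact satisfies*

liminf_{k→∞} E|g_{t,k} − h_t| ≥ c_d.

### 1.5 Corollary: Monotone Models

*Assume (A1)–(A3), ∂_h f ≥ 0 and x ∂_x f ≥ 0. Then ρ₁ < 1, so parts a) and b) apply whatever the size of ∂_h f.*

## 2 The Algorithm as a Filter

Assumptions (A1)–(A3) are in force through Section 5, and constants may depend on d. Put 𝒢₀ = σ(g_{0,0}) and G₀ = E(h₀|𝒢₀). Recursively, let

G_{m+1} = E(h_{m+1} | S_m, 𝒢_m).

Set 𝒢_{m+1} = σ(G_{m+1}) if d divides m+1, and 𝒢_{m+1} = σ(S_m, 𝒢_m) otherwise.

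Then 𝒢_m ⊂ F_{m−1} and G_m = E(h_m|𝒢_m) ∈ I. Moreover G_{kd} = g_{kd,k} for k ≥ 1, so by stationarity it suffices to study G_m.

Let μ_m be the conditional law of h_m given 𝒢_m. Its mean is G_m, and we denote its variance by v_m. Bayes' formula gives G_{m+1} = T_{μ_m}(S_m). Write

Δ_m = h_m − G_m,  e_m = E|Δ_m|,  V_m = EΔ_m² = E v_m,  B_m = G_{m+1} − f(S_m, G_m).

Note that e_m² ≤ V_m ≤ C e_m. Finally, put t_R = sup_h P(|S₀| > R | h₀ = h), which tends to 0 as R → ∞.

### 2.1 Lemma: One Step

*i) For q ≥ 1 and A ∈ σ(S_m, 𝒢_m),*

‖B_m 1_A‖_q ≤ L‖Δ_m 1_A‖_q,  ‖Δ_{m+1} 1_A‖_q ≤ 2L‖Δ_m 1_A‖_q.

*ii) On {|S_m| ≤ R} we have |B_m| ≤ C_R v_m.*

*iii) There is x₀ > 0 such that Var(h_{m+1} | S_m, 𝒢_m) ≥ c v_m on {|S_m| ≤ x₀}. Consequently cV_m ≤ V_{m+1} ≤ CV_m.*

**Proof:** i) Let Y = f(S_m,h_m) − f(S_m,G_m). Then |Y| ≤ L|Δ_m|, B_m = E(Y | S_m, 𝒢_m) and Δ_{m+1} = Y − B_m.

ii) We have B_m = ∫ψ dμ_m / ∫p(S_m|h) μ_m(dh), where ψ(h) = (f(S_m,h) − f(S_m,G_m)) p(S_m|h). The function ψ vanishes at the mean of μ_m. On {|S_m| ≤ R}, ψ″ is bounded and the denominator is bounded below. Apply Taylor's formula.

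iii) By (A2), choose x₀ with ∂_h f ≥ c on [−x₀,x₀] × I. On this set p is bounded above and below. So for |S_m| ≤ x₀ the posterior law of h_m dominates cμ_m, which gives the first claim. Since P(|S_m| ≤ x₀ | F_{m−1}) ≥ c, the lower bound for V_{m+1} follows. The upper bound follows from i). ♦

The next three lemmas are proved in Section 5.

### 2.2 Lemma: Weights

*For each q > 0 the limit ρ_q exists and is positive. There is a continuous w_q > 0 on I with*

E_h[ |D₁|^q w_q(h₁) ] = ρ_q w_q(h).

*In particular, cρ_q^n ≤ E_h|D_n|^q ≤ Cρ_q^n for all h and n.*

### 2.3 Lemma: Forgetting by the True Recursion

*Let h₀ = h, y₀ = y ∈ I and y_{n+1} = f(S_n, y_n). If ρ_q < 1, then*

θ_n(q) := sup_{h≠y} E_h|h_n − y_n|^q / |h − y|^q

*tends to 0 geometrically.*

By the Borel–Cantelli lemma, ρ_q < 1 for a single q > 0 thus implies invertibility: h_n − y_n → 0 exponentially fast, almost surely.

### 2.4 Lemma: Errors Cannot Concentrate on Few Fitted Values

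*For each ε > 0 there is δ > 0 with the following property. If e_m ≤ δ, A ∈ σ(G_{m+1}) and P(A) ≤ δ, then*

‖Δ_{m+1} 1_A‖_q ≤ ε‖Δ_m‖_q  *for all* q ∈ [1,2].

## 3 Convergence below the Threshold

### 3.1 Proof of Theorem 1.4 a)

Since ρ_q ≤ L^{q−1}ρ₁ for q ≥ 1, we can fix q ∈ (1,2] with ρ_q < 1. Write z_m = ‖Δ_m‖_q. Then z_{m+1} ≤ 2L z_m and V_m ≤ C z_m^q.

We first show that for each ε > 0 there is η > 0 such that, for j ≥ 1,

z_{j−1} ≤ η implies ‖B_j‖_q ≤ ε z_{j−1}.  (3.1)

Fix R, s > 0 and cover the probability space by three events.

- On {|S_j| > R}, Lemma 2.1 i) bounds the L^q norm of B_j by L t_R^{1/q} z_j.
- On {|S_j| ≤ R, v_j ≤ s}, Lemma 2.1 ii) bounds it by C_R (s^{q−1}V_j)^{1/q} ≤ C·C_R s^{1−1/q} z_j.
- The event {v_j > s} belongs to σ(G_j), because d = 1, and has probability at most V_j/s. Given ε′ > 0, Lemmas 2.1 i) and 2.4 bound the norm on this event by Lε′z_{j−1}, once η is small.

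Choosing R, then s and ε′, and then η proves (3.1).

By Lemma 2.3, take N with θ_N(q)^{1/q} ≤ 1/(8L). Let y be the result of running the true recursion from G_m along S_m, …, S_{m+N−1}. Then

‖h_{m+N} − y‖_q ≤ z_m/(8L),  |G_{m+N} − y| ≤ L^N Σ_{j=m}^{m+N−1} |B_j|.

If m ≥ 1 and z_{m−1} ≤ η(2L)^{−N}, then (3.1) applies to each term of the sum. Hence

z_{m+N} ≤ (1/4 + N L^N (2L)^N ε) z_{m−1}.

Choose ε so that the factor is at most 1/2.

Finally, z₀^q ≤ Ce₀ ≤ 2C·E|h₀ − g_{0,0}|. For a sufficiently accurate start, z is therefore at least halved every N+1 steps. The bounds z_{m+1} ≤ 2Lz_m and V_m ≤ Cz_m^q complete the proof. ♦

### 3.2 Proof of Theorem 1.4 b)

Let d divide m, and define y as above with N = d. The variable y is measurable with respect to σ(𝒢_m, S_m, …, S_{m+d−1}), and G_{m+d} is the conditional mean of h_{m+d} given this σ-field. Hence

e_{m+d} ≤ 2E|h_{m+d} − y| ≤ 2θ_d(1) e_m.

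By Lemma 2.3, 2θ_d(1) < 1 for all large d. Now use V_m ≤ Ce_m. ♦

### 3.3 Proof of Corollary 1.5

The map Φ_z(h) = f(z√h, h) sends I into I and satisfies

Φ_z′(h) = ∂_h f + z ∂_x f/(2√h) ≥ ∂_h f ≥ 0.

By (A3) with μ = δ_h, the first inequality is strict for almost all z. With w = w₁ we obtain

ρ₁ ∫_I w = E ∫_I ∂_h f(Z₀√h, h) w(Φ_{Z₀}(h)) dh < E ∫_I Φ_{Z₀}′(h) w(Φ_{Z₀}(h)) dh ≤ ∫_I w. ♦

## 4 Failure above the Threshold

We distinguish two situations. If e_m is much larger than V_m, the error evolves almost linearly and grows by the factor ρ₁. If the two are comparable, we show that the regression creates new small errors, which then grow.

Throughout, h̃_m denotes a conditionally independent copy of h_m given 𝒢_m.

### 4.1 Lemma: Amplification

*There are c > 0 and numbers δ_n > 0 such that, for all m ≥ 0 and n ≥ 1,*

e_{m+n} ≥ c ρ₁^n E[ |h_m − h̃_m| 1{|h_m − h̃_m| ≤ δ_n} ].

**Proof:** For x ∈ ℝⁿ, let H_x(h) be the variance reached from h along the returns x. Let p_n(x|h) be the joint density of these returns.

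Given 𝒢_m, the variable G_{m+n} is a function of x = (S_m, …, S_{m+n−1}) alone. Write e_{m+n} as an integral once with the variable h and once with h̃, add the two, and use the triangle inequality. This gives

2e_{m+n} ≥ E[ |h_m − h̃_m| J_n(h_m, h̃_m) ],

where

J_n(h,h̃) = ∫ |(H_x(h) − H_x(h̃))/(h − h̃)| min{p_n(x|h), p_n(x|h̃)} dx.

The difference quotient extends continuously to I² and is bounded by Lⁿ. The map h ↦ p_n(·|h) is continuous in L¹ by Scheffé's lemma. Thus J_n is continuous on I².

On the diagonal, J_n(h,h) = E_h|D_n| ≥ cρ₁ⁿ by Lemma 2.2. Choose δ_n so that half of this bound holds whenever |h − h̃| ≤ δ_n. ♦

### 4.2 Lemma: Typical Conditional Variance

*There are c₁, c₂, η > 0 such that P(v_m ≥ c₁V_m) ≥ c₂ whenever m ≥ d and 0 < V_m ≤ η.*

**Proof:** Let l be the largest multiple of d with l ≤ m. By Lemma 2.1 iii), the numbers V_{l−1}, …, V_m are comparable.

The event A = {v_l ≥ V_l/2} lies in σ(G_l), and

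E Δ_l² 1_A = E v_l 1_A ≥ V_l/2 ≥ cV_{l−1}.

Apply Lemma 2.4 with q = 2 and ε² < c. If η is small, then e_{l−1} ≤ δ, and so P(A) > δ.

Intersect A with {|S_j| ≤ x₀ for l ≤ j < m}. The probability remains bounded below. For these j we have 𝒢_{j+1} = σ(S_j, 𝒢_j). Lemma 2.1 iii) therefore gives v_m ≥ c^{m−l} v_l on the intersection. ♦

### 4.3 Lemma: The Regression Creates New Errors

*Assume (A4). For each K there are c_K, η_K > 0 with the following property. Suppose that m ≥ d, that d divides m+1, that 0 < V_m ≤ η_K and that e_m ≤ KV_m. Then, for j = m or for j = m+1,*

E min{ |h_j − h̃_j|, V_m } ≥ c_K V_m.

**Proof:** Suppose not. Then there is a sequence of starts and indices m, labelled by k, along which V := V_m → 0 and both expectations are o(V). We suppress the dependence of m and V on k, and pass to subsequences freely.

*First Step: choosing one conditional law.* Let u be the smallest median of μ_m. Since 𝒢_{m+1} = σ(G_{m+1}), the smallest median of μ_{m+1} has the form U_k(G_{m+1}) with U_k a Borel function.

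Recall the symmetrisation inequality P(|X − med X| ≥ s) ≤ 2P(|X − X̃| ≥ s). Applied conditionally, it shows that (h_m − u)/V and (h_{m+1} − U_k(G_{m+1}))/V tend to 0 in probability. Since h_{m+1} = f(S_m,h_m), the variable

ζ = min{ 1, |f(S_m,u) − U_k(T_{μ_m}(S_m))| / V }

satisfies Eζ → 0.

By Markov's inequality, each of the bounds

E(|Δ_m| | 𝒢_m) ≤ 3KV/c₂,  E(ζ | 𝒢_m) ≤ 3Eζ/c₂

fails with probability at most c₂/3. By Lemma 4.2, there is an outcome at which both hold and v_m ≥ c₁V. Let ν_k and u_k be the values of μ_m and u at this outcome, and put T_k = T_{ν_k}.

The median minimises mean absolute deviation, and the mean minimises mean square deviation. Therefore

∫|h − u_k| dν_k ≤ 3KV/c₂,  ∫(h − u_k)² dν_k ≥ c₁V.  (4.1)

The conditional density of S_m is uniformly bounded below on compact sets. Hence

(f(x,u_k) − U_k(T_k(x)))/V → 0 in Lebesgue measure on compact sets.  (4.2)

*Second Step: the limiting bias.* We may assume u_k → g ∈ I. Then ν_k → δ_g weakly, so T_k → f(·,g) in C¹ on compact sets.

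By (4.1), the signed measures λ_k = (h − u_k)ν_k(dh)/V have bounded total variation. We may assume that they converge weakly to some λ. The second inequality of (4.1) gives:

(h − g)λ(dh) is a positive measure of mass at least c₁.  (4.3)

By the definition of T_k,

Γ_k(x) := (T_k(x) − f(x,u_k))/V = ∫ f[x; h, u_k] p(x|h) λ_k(dh) / ∫ p(x|h) ν_k(dh).

The integrands are jointly continuous. So Γ_k converges, uniformly on compact sets, to

Γ(x) = ∫ f[x; h, g] (p(x|h)/p(x|g)) λ(dh).

*Third Step: returns with equal impact have equal bias.* Suppose f(x₁,g) = f(x₂,g) = y₀ and ∂_x f(x_i,g) ≠ 0 for i = 1, 2. We claim that Γ(x₁) = Γ(x₂).

On a small interval Y around y₀, the maps T_k have inverse branches ξ_{ik} with values near x_i, for all large k. These converge uniformly to the inverse branches ξ_i of f(·,g).

The derivatives T_k′ are locally bounded, uniformly in k. Hence (4.2) remains true, in measure on Y, after the substitution x = ξ_{ik}(y). Along a subsequence, for almost all y ∈ Y and for both i,

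Γ_k(ξ_{ik}(y)) = (y − f(ξ_{ik}(y),u_k))/V = (y − U_k(y))/V + o(1).

The leading term does not depend on i. Thus Γ∘ξ₁ = Γ∘ξ₂ almost everywhere on Y. By continuity, equality also holds at y₀.

*Final Step: leverage.* By (A4), f(x,g) − f(0,g) is positive and of exact order x² near 0. The intermediate value theorem and Sard's theorem give pairs x₁ > 0 > x₂ as in the third step, tending to 0. They satisfy

|x₂| ≍ x₁,  ℓ(x₁) − ℓ(x₂) = O(x₁⁴).

If α₊ ≠ α₋, this implies |x₁² − x₂²| ≍ x₁². If α₊ = α₋ and α′ ≠ 0, it implies |x₁² − x₂²| ≍ x₁³. In either case

x₁⁴ = o(|x₁² − x₂²|).  (4.4)

Uniformly in h, (A4) also gives

f[x₁; h, g] − f[x₂; h, g] = O(x₁⁴),  f[x₁; h, g] = f[0; h, g] + O(x₁²),

p(x|h)/p(x|g) = √(g/h) · (1 + c₀x²(h − g)/(gh) + O(x⁴)).

Consequently

0 = Γ(x₁) − Γ(x₂) = c₀(x₁² − x₂²) ∫ f[0; h, g] g^{−1/2} h^{−3/2} (h − g) λ(dh) + O(x₁⁴).

The integral is strictly positive by (A2) and (4.3). This contradicts (4.4). ♦

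### 4.4 Proposition: Small Errors Grow

*Assume (A4) and ρ₁ > 1. Put W_m = E[w₁(h_m)|Δ_m|] and r = (1+ρ₁)/2. There are N and η > 0 such that, whenever m ≥ d and 0 < W_m ≤ η,*

W_{m+n} ≥ rW_m  *for some* 1 ≤ n ≤ N.

**Proof:** Note that W_m is comparable to e_m. Taylor's formula gives

|Δ_{m+1} − ∂_h f(S_m,h_m)Δ_m| ≤ LΔ_m² + |B_m|.

By Lemma 2.1, E|B_m| ≤ C_R V_m + L t_R e_m. Lemma 2.2 then yields

W_{m+1} ≥ ρ₁W_m − (max w₁)( (L + C_R)V_m + L t_R e_m ).

Choose R, and then K, so large that e_m > KV_m implies W_{m+1} ≥ rW_m.

It remains to treat e_m ≤ KV_m. Let m′ be the first index with m′ ≥ m such that d divides m′+1. By Lemma 2.1, V_{m′} is comparable to V_m, and e_{m′} ≤ K′V_{m′} for a constant K′.

For small η, Lemma 4.3 gives j ∈ {m′, m′+1} such that, for every n,

E[ |h_j − h̃_j| 1{|h_j − h̃_j| ≤ δ_n} ] ≥ V_{m′}( c_{K′} − P(|h_j − h̃_j| > δ_n) ) ≥ V_{m′}( c_{K′} − 2V_j/δ_n² ).

If 2V_j/δ_n² ≤ c_{K′}/2, Lemma 4.1 and the bound V_m ≥ e_m/K imply

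W_{j+n} ≥ c ρ₁ⁿ W_m,

with c independent of n. First fix n with cρ₁ⁿ ≥ r. Then reduce η so that the condition on V_j holds, which is possible because V_j ≤ CW_m. Take N = n + d. ♦

### 4.5 Proof of Theorem 1.4 c)

A start that is not exact has V₀ > 0. By Lemma 2.1 iii), all W_m are then positive.

Since e_{m+1} ≥ cV_{m+1} and V_{m+1} ≥ cV_m ≥ ce_m², we have W_{m+1} ≥ cW_m². So there is η′ ∈ (0,η] such that W_m > η implies W_{m+1} ≥ η′.

Define indices m₁ = d < m₂ < … as follows. If W_{m_i} > η, put m_{i+1} = m_i + 1. Otherwise use the index supplied by Proposition 4.4. The gaps are at most N.

Along these indices W grows by a factor of at least r until it exceeds η. From then on it never falls below η′.

Every sufficiently large m therefore lies at most N steps before an index at which W ≥ η′. Since W_{m+1} ≤ CW_m with C ≥ 1, we obtain

liminf W_m ≥ C^{−N}η′.

This bound does not depend on the start. ♦

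## 5 Some Technical Results

The first fact is standard. We include its short proof.

### 5.1 Lemma: Image Measures

*Let T_k → T in C¹ on compact subsets of ℝ, with T′ ≠ 0 almost everywhere. Let ψ_k → ψ in L¹(ℝ). Then the image of ψ_k dx under T_k converges in total variation to the image of ψ dx under T. The latter is absolutely continuous.*

**Proof:** Taking images does not increase total variation. By approximation and linearity, we may replace all ψ_k and ψ by one continuous function ψ, supported in the interior of a compact interval on which T′ ≠ 0.

On that interval T_k is a diffeomorphism for large k. The image densities (ψ/|T_k′|)∘T_k^{−1} converge pointwise and boundedly, and they vanish outside a fixed bounded set. ♦

### 5.2 Proof of Lemma 2.2

Define a positive operator on C(I) by

𝒦w(h) = ∫ |∂_h f(x,h)|^q w(f(x,h)) p(x|h) dx.

Since f(·,h) = T_{δ_h}, Lemma 5.1 and (A3) show that its kernel is continuous in h in total variation. Hence 𝒦 is compact by the Arzelà–Ascoli theorem. By (A2), 𝒦1 ≥ c, so its spectral radius ρ is positive.

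The theorem of Krein and Rutman [1948] states that a compact positive operator on C(I) with spectral radius ρ > 0 has a non-zero eigenfunction w ≥ 0 with eigenvalue ρ.

Suppose that the closed set M = {w = 0} is not empty. For h ∈ M, the equation 𝒦w(h) = 0 and (A2) give f(x,h) ∈ M for almost all x. Thus M is absorbing for the chain (h_t).

The transition laws are absolutely continuous, so M has positive Lebesgue measure. By (A3) and ergodicity, π(M) = 1. Hence M = I, a contradiction.

So w > 0. Comparing 1 with w in the identity 𝒦ⁿ1(h) = E_h|D_n|^q gives the stated bounds and shows that ρ_q = ρ. ♦

### 5.3 Proof of Lemma 2.3

Put X_n = w_q(h_n)|h_n − y_n|^q and fix r ∈ (ρ_q, 1). We have |f[x; h, y] − ∂_h f(x,h)| ≤ L|h − y|. By Lemma 2.2, there is δ > 0 such that EX₁ ≤ rX₀ whenever |h − y| ≤ δ.

Let τ be the first n ≥ 0 with |h_n − y_n| > δ. By induction, E(X_n; τ ≥ n) ≤ rⁿX₀. Hence P(τ = n) ≤ CrⁿX₀.

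Write γ_n for the supremum of EX_n over all starting pairs. The strong Markov property gives

EX_n ≤ X₀ ( rⁿ + C Σ_{j=0}^n r^j γ_{n−j} ).  (5.1)

Let γ = limsup γ_n, which is finite. By (5.1), there is δ′ > 0 such that the supremum of EX_n over pairs with |h − y| ≤ δ′ has upper limit at most γ/2.

By (A2), the iterates of f(0,·) shrink I to its fixed point. A fixed number of sufficiently small returns therefore brings any pair within distance δ′. This event has probability at least some c > 0, uniformly in the pair. The Markov property gives γ ≤ (1 − c)γ + cγ/2, so γ = 0.

Now (5.1) shows that θ_n(q) → 0. Since θ_n(q) is submultiplicative, the convergence is geometric. ♦

### 5.4 Proof of Lemma 2.4

Let Q_{μ,h} be the image of p(x|h)dx under T_μ. Give the probability measures on I the Wasserstein distance d_W of order one, which makes them a compact space.

If μ_k → μ, then T_{μ_k} → T_μ in C¹ on compact sets. By Lemma 5.1, the map (μ,h) ↦ Q_{μ,h} is continuous in total variation, hence uniformly continuous. This has two consequences.

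First, the Q_{μ,h} form a compact family, and each is absolutely continuous with respect to π by (A3). Therefore

sup_{μ,h} Q_{μ,h}(M) → 0 as π(M) → 0.  (5.2)

Second, the law of G_{m+1} is E Q_{μ_m,h_m}, whereas π = E Q_{δ_{h_m},h_m}. Also E d_W(μ_m, δ_{h_m}) ≤ 2e_m. Hence the law of G_{m+1} is uniformly close to π in total variation when e_m is small.

Write A = {G_{m+1} ∈ M} and assume ε ≤ 1. If δ is small, then π(M) is small. By (5.2),

P(A | h_m, 𝒢_m) = Q_{μ_m,h_m}(M) ≤ (ε/2L)².

For q ∈ [1,2], this gives ‖Δ_m 1_A‖_q ≤ (ε/2L)‖Δ_m‖_q. Lemma 2.1 i) completes the proof. ♦

## 6 Financial Applications

### 6.1 The Beta-t-EGARCH Model

Let Z_t be standardised Student variables with five degrees of freedom. The Beta-t-EGARCH model with leverage (see Harvey [2013]) can be written as

log f(x,h) = ω + β log h + χ(x) b(x,h),  b(x,h) = x²/(3h + x²).

Here 0 < β < 1 and χ(x) = χ₀ − sgn x, with χ₀ > 1. We also consider the real analytic version χ(x) = χ₀ − tanh(x/s), with s > 0. In both cases

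log I = [ ω/(1−β), (ω + χ₀ + 1)/(1−β) ].

Assumptions (A1) and (A2) follow from this formula and from

∂_h f = (f/h)(β − χ b(1−b)).  (6.1)

Assumption (A4) holds with a(h) = f(0,h)/(3h). In the first version ℓ(x) = χ(x)x², and in the second ℓ(x) = χ₀x² − x³/s.

We now check (A3). The posterior law at x = 0 is proportional to h^{−1/2}μ(dh). As x → ±∞ it tends to the stochastically larger law proportional to h^{5/2}μ(dh). Moreover f(±∞,h) = e^{χ₀∓1}f(0,h), and f(0,·) is increasing. So T_μ(±∞) > T_μ(0). Thus T_μ is analytic and non-constant on each half-line, and T_μ′ ≠ 0 almost everywhere.

Given h, the law of the next log-variance is equivalent to Lebesgue measure on ω + β log h + (0, χ₀+1). By induction, the n-step laws are equivalent to Lebesgue measure on intervals that converge to log I. A stationary law exists, since the chain is Feller on a compact set. Every stationary law is therefore equivalent to Lebesgue measure on I. Hence it is unique and ergodic.

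### 6.2 Proposition: Examples on Both Sides

*Take β = 0.01, in the first version or in the analytic version with s sufficiently small.*

*i) For χ₀ = 10 we have ρ_{1/2} < 1 < ρ₁. The model is invertible, but the iteration fails for every delay and every start that is not exact.*

*ii) For χ₀ = 9 we have ρ₁ < 1 < ρ₂. The recursion expands in mean square, but Theorem 1.4 a) and b) apply.*

**Proof:** The variables b_t = b(S_t,h_t) are iid Beta(1/2, 5/2) and independent of the signs of the returns. The factors f/h in (6.1) telescope in D_n. For the first version it follows that

ρ_q = E|β − χ(Z₀) b₀(1 − b₀)|^q.

The moments of b₀(1 − b₀) of orders 1/2, 1 and 2 are 8/(9π), 5/48 and 7/384. (Here π is the circle constant.) For χ₀ = 10,

ρ_{1/2} ≤ 0.1 + 8√10/(9π) < 0.995,  ρ₁ ≥ 50/48 − 0.01 > 1.03.

For χ₀ = 9,

ρ₁ ≤ 45/48 + 0.01 < 0.95,  √ρ₂ ≥ √(82·7/384) − 0.01 > 1.2.

In the analytic version, ρ_q lies between the infimum and the supremum over h of E_h|β − χ(S₀)b₀(1 − b₀)|^q. As s → 0, both tend to the value for the first version, by dominated convergence. Now apply Lemma 2.3 and Theorem 1.4. ♦

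These parameters were chosen to separate the conditions. They are not typical fitted values.

A steep monotone example is obtained with the same innovations, I = [1,3] and f(x,h) = F(h) + x²/(1+x²). Take any smooth F with F′ > 0, F(1) = 1, F(3) = 2 and h − 1 < F(h) < h on (1,3). The arguments of Section 6.1 verify (A1)–(A3). Corollary 1.5 applies, although max F′ can be arbitrarily large.

### 6.3 Proposition: Neural Network Fits

*Consider model (1.1) with EZ₀⁴ < ∞. Take a bounded start depending on finitely many returns, and a bounded, non-constant Lipschitz activation function. For every k and ε > 0, there are classes 𝒩₁, …, 𝒩_k of one-hidden-layer networks, each of fixed width and with bounded weights, such that the successive least squares fits ĝ from n observations satisfy*

limsup_{n→∞} n^{−1} Σ_t (ĝ_{t,k} − g_{t,k})² ≤ ε  *almost surely.*

**Proof:** We use induction on k, the case k = 0 being trivial. Let Y_t be the vector of regressors in (1.2). By Hornik [1991, Theorem 1], these networks are dense in L² of any probability measure on a Euclidean space. Choose 𝒩_k, with a compact weight set, containing a network θ with E(θ(Y_t) − g_{t,k})² ≤ ε/2.

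Choose the earlier classes to achieve accuracy ε′ ≤ 1. The networks in 𝒩_k are uniformly bounded and uniformly Lipschitz. Using the fitted regressor in place of g_{t−d,k−1} therefore changes the least squares criterion by O(√ε′), asymptotically and uniformly over 𝒩_k. The same bound holds for the change in the network outputs in empirical norm.

The population criterion equals E(θ(Y_t) − g_{t,k})² plus a constant. The uniform ergodic theorem now bounds the upper limit by ε/2 + O(√ε′). Take ε′ small. ♦

The error floor of Theorem 1.4 c) is thus inherited by arbitrarily accurate network implementations.

### 6.4 Value-at-Risk

The Value-at-Risk in model (1.1) is q_α√h_t, where q_α is a quantile of the innovations, assumed non-zero. Diagne [2002] estimates q_α from the fitted residuals. One might hope that this step compensates for an imperfect volatility fit.

For k ≥ 1 we have Eg_{t,k} = Eh_t. Hence E|λg_{t,k} − h_t| ≥ |λ − 1| Eh_t for every constant λ. The triangle inequality then gives

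inf_λ E|λg_{t,k} − h_t| ≥ ½ E|g_{t,k} − h_t|.

In the situation of Theorem 1.4 c), no constant used in place of q_α can therefore make the squared Value-at-Risk converge in mean to its true value.

## Conclusion

For first-order models with bounded volatility satisfying (A1)–(A4), the population iteration changes behaviour at ρ₁ = 1. Below this value the true volatility is locally attracting, and a long enough delay makes it globally attracting. Above it, only an exact start succeeds, even if the model is analytic and invertible.

We have not treated the critical case ρ₁ = 1, failure without leverage, higher orders or the final averaging step. For d = 1 we do not claim convergence from arbitrary starts, and we give no finite-sample rates.
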